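# Exactly Fair Data Shapley Approximation: All Two-Player Axioms, but Not Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Data Shapley is justified by its fairness axioms, yet for general learning algorithms it can only be estimated, and the standard estimates violate those axioms. We determine how many data points an axiom may involve if every such axiom is to survive efficient approximation. For any black-box utility with bounded integer values, we give an estimator that runs in expected polynomial time and is exactly unbiased. On every run, it satisfies efficiency and *every* two-player axiom of the Shapley value whose conclusion is a linear inequality with bounded integer coefficients. It post-processes an arbitrary bounded unbiased Monte Carlo estimator, with asymptotically negligible loss in cost and accuracy. Two players is the limit. We exhibit two three-player axioms that together force $2^{\Omega(N^{1/3})}$ utility evaluations on $N$ data points, even for a biased estimate of constant accuracy.

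## 1 Introduction

Data valuation assigns credit to the training points of a machine learning model. When the scores set payments, a data owner can ask for more than small average error. A point that is never less useful than another should never be paid less. Two points that never differ by more than one correct prediction should not be paid very differently.

**Axioms and their estimates.** The Shapley value (Shapley, 1953) gives such guarantees, which is a main reason for its use in data valuation (Ghorbani and Zou, 2019; Jia et al., 2019b). Exact computation is practical only for special learners such as nearest neighbors (Jia et al., 2019a). Otherwise one samples, and then even identical points can receive different scores.

**The question left by Wang, Mittal and Jia (2024).** For weighted nearest neighbor classifiers, those authors give a deterministic approximation that retains symmetry and the null player axiom. They argue that a good approximation should retain them, and regard their loss as inherent in Monte Carlo methods. Zhou et al. (2023) respond to the same difficulty by asking only that the axioms hold approximately and with high probability. Which axioms can an efficient approximation retain *exactly*, for an arbitrary learning algorithm?

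We answer this for axioms that concern a few data points at a time.

**A common form for all two-player axioms (Section 3).** We allow any condition that a pair of points meets in every context as the premise, and a linear inequality on their scores as the conclusion. We reduce this whole family to order constraints between probabilities.

**An unbiased estimator that always satisfies them (Section 4).** Theorem 7 turns the average of $m$ bounded unbiased samples into an unbiased estimate that satisfies efficiency and all these axioms with probability one. Its expected extra cost is $\sqrt m$ times a polynomial in the problem parameters and $\log m$. The error increases by an arbitrarily small multiple of $1/\sqrt m$.

**A superpolynomial barrier at three players (Section 5).** Theorem 8 shows that two elementary three-player axioms rule out efficient approximation altogether.

## 2 Preliminaries

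**Setup & Goal.** The players are the data points $D=\{1,\dots,N\}$, with $N\ge2$. The utility $v:2^D\to\{0,\dots,W\}$ is available through evaluations. For example, $v(S)$ may count the correct predictions on $W$ validation points after training on $S$. Running times assume unit-cost real arithmetic, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Data Shapley

Write $\partial_iv(S)=v(S\cup\{i\})-v(S\setminus\{i\})$. To draw a *Shapley-random* subset of a set, draw $p$ uniformly from $[0,1]$ and keep each element independently with probability $p$. By Owen (1972), the Shapley value is
$$\phi_i=\mathbb E\,\partial_iv(S),$$
where $S$ is a Shapley-random subset of $D$. A score vector $x$ is *efficient* if $\sum_ix_i=v(D)-v(\emptyset)$.

### 2.2 Local Fairness Axioms

Let $I$ be an ordered tuple of $k$ distinct players. Its *table* in the context $S\subseteq D\setminus I$ is the $k$-player game $g_S(U)=v(S\cup U)$, $U\subseteq I$. Let $P_I$ be the set of tables that occur.

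**Definition.** A *$k$-player axiom* consists of a set $P$ of $k$-player games, a vector $\mathbf n\in\mathbb Z^k$ and a real number $c$. A vector $x$ satisfies it for $v$ if
$$P_I\subseteq P\quad\Longrightarrow\quad \mathbf n\cdot x_I\le c\qquad\text{for every }I.$$
Its *height* is $\|\mathbf n\|_\infty$. It is *valid* if the Shapley value satisfies it in every game, with any number of players.

An equality counts as two inequalities. The following are all given by valid two-player axioms of height one.

- **Null player, dummy and positivity.** If $c_1\le\partial_iv\le c_2$ everywhere, then $c_1\le x_i\le c_2$.
- **Symmetry and desirability** (Maschler and Peleg, 1966). If $v(S\cup i)\le v(S\cup j)$ in every context, then $x_i\le x_j$.
- **Near-duplicates.** If $v(S\cup i)-v(S\cup j)\le c$ in every context, then $x_i-x_j\le c$.
- **Isolated pairs.** If all tables of $(i,j)$ agree up to an additive constant, then $(x_i,x_j)$ is the Shapley value of that table.

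Larger heights cover statements such as "a point that always contributes at least twice as much is paid at least twice as much."

### 2.3 Baseline Estimators

A *base sampler* uses evaluations of $v$ to produce a random vector $G$ with $\mathbb EG=\phi$ and $\|G\|_\infty\le R$, where $R\ge1$. Let $\bar G$ be the mean of $m$ independent copies. Permutation sampling (Castro et al., 2009) is an example, with $R=W$. It satisfies efficiency and the null player axiom, but not symmetry or desirability.

## 3 Making Fairness Axioms Sampling-friendly

Fix a height bound $H\ge1$, and put $B=2HW$ and $\delta_*=1/(256N^2B^3)$. All proofs are in Appendix B.

**Challenge #1: arbitrary premises.** There are too many axioms to enforce separately. **Solution #1: one polytope.** For a table $g$ of $I=(i,j)$, define
$$\alpha_g=\big(g(i)-g(\emptyset),\ g(j)-g(\emptyset)\big),\qquad \beta_g=\big(g(I)-g(j),\ g(I)-g(i)\big).$$
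For $\mathbf n\in\mathbb Z^2$ and a finite nonempty set $P$ of tables, let
$$f_g(p)=(1-p)\,\mathbf n\cdot\alpha_g+p\,\mathbf n\cdot\beta_g,\qquad h_P(\mathbf n)=\int_0^1\max_{g\in P}f_g(p)\,dp.$$
Let $\mathcal K$ be the set of efficient vectors $x$ such that $\mathbf n\cdot x_I\le h_{P_I}(\mathbf n)$ for all pairs $I$ and all integer $\mathbf n$ with $\|\mathbf n\|_\infty\le H$.

**Lemma 1.** *We have $\phi\in\mathcal K$, and every point of $\mathcal K$ satisfies all valid two-player axioms of height at most $H$. Each defining inequality either holds with equality throughout $\mathcal K$ or has slack at least $(12B)^{-N}$ at $\phi$.*

**Challenge #2: compounding constraints.** Chains such as $x_1\le2x_2\le4x_3\le\cdots$ can amplify errors exponentially. **Solution #2: estimate distributions instead of means.** For $S\subseteq D\setminus i$, set
$$Z_i(S)=\partial_iv(S)+\partial_iv\big((D\setminus i)\setminus S\big).$$
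A *matched draw* for $(i,j)$ is $(Z_i(S),Z_j(\tau_{ij}S))$, where $S$ is a Shapley-random subset of $D\setminus i$ and $\tau_{ij}$ exchanges $i$ and $j$. Exactly one of $S$ and its complement in $D\setminus i$ contains $j$. The draw therefore equals $\alpha_g+\beta_{g'}$ for two tables $g,g'$, which it reveals in eight evaluations. The law of $Z_i$ does not depend on $j$, and $\mathbb EZ_i=2\phi_i$.

The *events* of player $i$ are
$$(i,\sigma,t):=\{\sigma Z_i\ge t\},\qquad \sigma=\pm1,\quad t\in\{-2W+1,\dots,2W\}.$$
We add the impossible event $\bot$ and the certain event $\top$, which belong to every player. There are $M=8NW+2$ events in total. Let $q\in\mathbb R^M$ list their probabilities, and define
$$(\Gamma y)_i=\tfrac14\sum_t\big(y_{(i,+,t)}-y_{(i,-,t)}\big),\qquad \mathcal A=\{y:\ y_\bot=0,\ y_\top=1,\ \Gamma y\text{ is efficient}\}.$$
The tail-sum formula gives $\Gamma q=\phi$, so $q\in\mathcal A$.

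A *witness* for events $(a,b)$ is an outcome of a matched draw in which $a$ holds and $b$ fails. Let $\pi_{ab}$ be its probability. For a pair $e=\{a,b\}$ with a fixed orientation, write $y_e=y_a-y_b$ and $\rho_e=\pi_{ab}+\pi_{ba}$. Then $q_e=\pi_{ab}-\pi_{ba}$.

**Lemma 2.** *Let $y\in\mathcal A$, and let $\mathcal Z$ be a set of matched outcomes for $I$. Suppose that $\mathcal Z$ contains a witness for $(a,b)$ whenever $a,b$ are events of players in $I$ with $y_a>y_b$. Then $2(\Gamma y)_I\in\operatorname{conv}\mathcal Z$.*

The next lemma turns this weaker form of fairness into a certificate of membership in $\mathcal K$.

**Lemma 3.** *Let $\hat P\subseteq P_I$ satisfy $\Pr[g_S\notin\hat P]\le\delta_*$ for a Shapley-random context $S$. Suppose that $\|x-\phi\|_\infty\le\delta_*$ and $2x_I\in\operatorname{conv}\{\alpha_g+\beta_{g'}:g,g'\in\hat P\}$. Then $\mathbf n\cdot x_I\le h_{\hat P}(\mathbf n)$ for all integer $\mathbf n$ with $\|\mathbf n\|_\infty\le H$.*

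**Challenge #3: rare witnesses.** Sampling a witness costs $1/\pi_{ab}$, which may be exponential, while ignoring rare witnesses causes bias. **Solution #3: need a witness only rarely.** We construct an unbiased estimate of $q$ that ranks $a$ above $b$ with probability at most a polynomial multiple of $\pi_{ab}$.

## 4 Fair Data Shapley for Arbitrary Learning Algorithms

Fix $\varepsilon\in(0,1]$ and a sufficiently large absolute constant $C$. Set
$$T=CN\log\frac{2NWHRm}{\varepsilon},\qquad \delta=12R\sqrt{NT/m},\qquad \kappa=2M^3,\qquad \Lambda=2N+1,$$
$$\zeta=\frac{\varepsilon}{360\kappa MR\sqrt{NT}},\qquad \lambda=\frac{\zeta^2}{10\kappa},\qquad \eta=\frac1{\lceil1/(\zeta\delta)\rceil},\qquad \delta_s=2^{-s}\delta,\qquad r_s=13\kappa\zeta\delta_s.$$
We assume $(W+1)^4\delta\le\delta_*$. This holds once $m$ exceeds a polynomial $m_0(N,W,H,R,1/\varepsilon)$. Below, "poly" denotes a polynomial in $N,W,H,R,1/\varepsilon$ and $\log m$.

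### 4.1 An Ideal Estimate

We first define an estimate that is too expensive to compute in full.

**Samples.** Let $k_s=\lceil8T/(\lambda^2\delta_s)\rceil$. In addition to the base samples, consider the following independent batches.

- For each event pair $e$ and level $0\le s\le\Lambda$, take a *pilot batch* and a *main batch* of $k_s$ matched draws each. Their witness frequencies give estimates $\hat\rho_e^{(s)}$ and $\hat q_e^{(s)}$, respectively.
- For each player pair $I$, take a *coverage batch* of $k_0$ Shapley-random contexts and record their tables.

**Construction.** Let $Y^{(0)}$ minimize
$$\frac{\|\Gamma y-\bar G\|^2}{\delta^2}+\sum_e\frac{(y_e-\hat q^{(0)}_e)^2}{\zeta^2(\hat\rho^{(0)}_e+\delta)^2}\qquad\text{over }y\in\mathcal A.\tag{1}$$
Let $O_s$ contain the pairs with $\hat\rho_e^{(r)}\le\delta_r$ for all $r<s$. For $s\ge1$, choose by a fixed rule a maximal set $F_s\subseteq O_s$ whose forms $y\mapsto y_e$ are linearly independent on $\mathcal A_0:=\mathcal A-q$. Let $Y^{(s)}$ be the Euclidean projection of $Y^{(s-1)}$ onto
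$$\{y\in\mathcal A:\ y_e=\hat q_e^{(s)}\text{ for all }e\in F_s\}.$$
The ideal estimate is $Y=Y^{(\Lambda)}$. Events that rarely disagree thus have their difference re-estimated with increasing precision.

**The good event.** Consider every witness frequency, every table frequency in a coverage batch, and every $(\bar G_i+R)/(2R)$. Each is a mean of independent variables $\xi_\ell\in[0,1]$ with a common mean $\pi$. Attach to it the two likelihood ratios
$$\prod_\ell\big(1\pm\omega(\xi_\ell-\pi)\big),$$
with $\omega=\sqrt{T/m}$ for the base samples and $\omega=\lambda/4$ otherwise. Let $J$ be the number of these ratios, which is polynomial in $N$ and $W$, and let $L$ be their average. The samples are *good* if $L\le e^T/J$. This form of the good event will let us remove the bias that its failure causes.

**Lemma 4.** *The samples are good with probability at least $1-Je^{-T}$. For good samples, $\|\bar G-\phi\|\le\delta$, and every frequency $\hat\pi$ from a batch of size $k_s$ satisfies $|\hat\pi-\pi|\le\lambda(\pi+\delta_s)$.*

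**Theorem 5.** *We have $\mathbb EY=q$, and always $\|Y-q\|\le\mathrm{poly}\cdot\sqrt m$. For good samples:*

1. *$\|\Gamma Y^{(0)}-\phi\|\le\|\bar G-\phi\|+\zeta\delta$;*
2. *$\|Y-Y^{(s)}\|\le r_s$ for all $s$;*
3. *$Y_a-Y_b\le2\pi_{ab}$ for all events $a,b$.*

### 4.2 Lazy Rounding

Level $s$ costs order $2^s$ and locates $Y$ to order $2^{-s}$. This suffices to compute a random rounding of $Y$ at polynomial expected cost.

For $y\in\mathcal A$ and uniform $\theta\in[0,1)$, set $z_a=\eta\lfloor y_a/\eta+\theta\rfloor$ for all $a$. Its *excess* is the integer
$$\chi=\frac4\eta\sum_i(\Gamma(z-y))_i,\qquad |\chi|\le M.$$
If $\chi=0$, let $\mathsf{Round}(y)=z$. Otherwise draw independent copies $(z',\chi')$ until one is accepted. A copy is accepted with probability $|\chi'|/M$ if $\chi\chi'<0$, and is rejected otherwise. Then let
$$\mathsf{Round}(y)=\frac{|\chi'|z+|\chi|z'}{|\chi|+|\chi'|}.$$
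A run is *$r$-safe* if $\operatorname{dist}(y_a/\eta+\theta,\mathbb Z)>r/\eta$ for all $a$ and every $\theta$ it uses.

**Lemma 6.** *For $y\in\mathcal A$:*

1. *$\mathsf{Round}(y)$ lies in $\mathcal A$, has mean $y$, and is within $\eta$ of $y$ in each coordinate.*
2. *The run is $r$-safe with probability at least $1-6M^2r/\eta$. If it is, the same random seed gives the same output for every $y'\in\mathcal A$ with $\|y'-y\|\le r$.*
3. *$\Pr[\mathsf{Round}(y)_a>\mathsf{Round}(y)_b]\le3M(y_a-y_b)_+/\eta$.*

### 4.3 Certification and Bias Removal

**Main branch.**

1. Fix one rounding seed. Compute $Y^{(0)},Y^{(1)},\dots$, drawing batches only as needed, until the rounding of $Y^{(s)}$ is $r_s$-safe or $s=\Lambda$. Let $\hat y$ be that rounding.
2. Draw the coverage batches. For each pair $I$ and each two of its events with $\hat y_a>\hat y_b$, make fresh matched draws until a witness appears. If these searches reach $2^N$ draws, stop them and evaluate all of $v$. Let $\hat P_I$ be the set of tables of $I$ that have been seen.
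3. If $\mathbf n\cdot(\Gamma\hat y)_I\le h_{\hat P_I}(\mathbf n)$ for all $I$ and all integer $\mathbf n$ of height at most $H$, return $U=\Gamma\hat y$. Otherwise evaluate all of $v$ and return $U=\phi$.

**Correction branch.** Let $\gamma=4^{-N}$. Evaluate all of $v$. Draw new base samples and batches from their usual joint law reweighted by $L$. With these samples and one fresh rounding seed, compute both the main-branch output $U$ and $X^*=\Gamma\,\mathsf{Round}(Y)$. Return
$$\phi+\frac{1-\gamma}{\gamma}\,\Pi\,\frac{X^*-U}{L},\tag{2}$$
where $\Pi$ is the orthogonal projection onto the linear span of $\mathcal K-\phi$.

The estimator $X$ takes the correction branch with probability $\gamma$, and the main branch otherwise.

**Theorem 7 (all two-player axioms can be preserved).** *For every utility $v:2^D\to\{0,\dots,W\}$, every base sampler and every $m\ge m_0$:*

1. *With probability one, $X$ is efficient and satisfies every valid two-player axiom of height at most $H$.*
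2. *$\mathbb EX=\phi$.*
3. *$(\mathbb E\|X-\phi\|^2)^{1/2}\le(\mathbb E\|\bar G-\phi\|^2)^{1/2}+\varepsilon/\sqrt m$.*
4. *Beyond those used for $\bar G$, the expected number of utility evaluations is at most $\mathrm{poly}\cdot\sqrt m$. The expected time is polynomial in $N,W,H,R,1/\varepsilon,m$ and the expected time of one base sample.*

**Remark 1 (cost of fairness).** With permutation sampling as the base, Theorem 7 reaches any inverse-polynomial error in expected polynomial time. For a sufficiently large polynomial $m$, the extra evaluations are a vanishing fraction of the total. The degree of the polynomial is large and has not been optimized, and the bound is on expected cost.

**Remark 2 (linearity and strict inequalities).** Linearity holds in expectation. If it also held for each random seed, Shapley's characterization would force $X=\phi$. Strict desirability cannot be added to symmetry either: the estimator would have to distinguish the zero game, without error, from every game supported on one nonempty proper coalition.

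## 5 Three-Player Axioms Cannot Be Preserved

Consider the following axioms for distinct players $i,j,k$.

- **Sum.** If $\partial_iv(S)=\partial_jv(S)+\partial_kv(S)$ for all $S\subseteq D$, then $x_i=x_j+x_k$.
- **Cancellation.** If $\partial_iv(\tau_{jk}S)=-\partial_iv(S)$ for all $S\subseteq D$, then $x_i=0$.

Both are three-player axioms of height one. They are valid because $\phi_i=\mathbb E\,\partial_iv(S)$ and the law of $S$ is exchangeable.

**Theorem 8.** *For every sufficiently large $N$ there is $W=O(N^2)$ with the following property. Suppose that, on every utility $v:2^D\to\{0,\dots,W\}$, an estimator satisfies Sum and Cancellation with probability one, and achieves $\|X-\phi\|_\infty<W/24$ with probability at least $2/3$. Then on some utility it makes $2^{\Omega(N^{1/3})}$ evaluations in expectation.*

**Intuition.** We build a game from the binary digits of a flow with a few hidden sinks. Cancellation gives every digit the score zero. Sum then passes the score zero through the carries of a binary addition, until it reaches a very valuable player. The addition fails only at the sinks, so an accurate estimator must find one. A large random flow makes that infeasible.

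## 6 Conclusion

Sampling is compatible with exact pairwise fairness for every learning algorithm scored by validation accuracy, and it need not introduce bias. The corresponding statement for triples of players is false in the black-box model. Three questions remain open: whether Theorem 7 holds with a worst-case polynomial budget, whether its dependence on $W$ and $H$ can be removed, and which natural learners escape Theorem 8.

## Appendix A: Extended Related Works

**Fairness of Shapley estimates.** The closest works are Wang et al. (2024), who preserve two axioms for one learner, and Zhou et al. (2023), who treat general utilities with relaxed axioms. The preprint arXiv:2612.49776 gives conditions on an experimental design under which a Bayesian estimate is efficient, additive and symmetric. Work on faster sampling, such as Li and Yu (2024), is complementary, since Theorem 7 accepts any bounded unbiased sampler.

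**Unbiased estimation under constraints.** Combinatorial Bernoulli factories produce unbiased points of a known polytope (Niazadeh et al., 2021), including on its boundary (Paes Leme and Schneider, 2022). The efficient matching factory of Paes Leme and Niazadeh (2026) has cost polynomial in the inverse of the smallest input entry. Here the polytope is unknown, and $\phi$ can be exponentially close to its boundary.

**Borrowed techniques.** Several ingredients come from elsewhere.

- Pairing a coalition with its complement is a standard variance reduction device (Covert and Lee, 2021).
- Lemma 2 adapts the threshold encoding and variable doubling of Hochbaum et al. (1993).
- Rounding with a common threshold appears in Bertsimas et al. (1999). The pairing that restores efficiency is the two-point decomposition from Skorokhod's embedding.
- Refining an estimate until a random comparison is decided is familiar from exact simulation (Łatuszyński et al., 2011).
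- A rare brute-force branch is a known way to make sampling exact; see Göbel et al. (2024).
- The likelihood ratios are betting martingales (Waudby-Smith and Ramdas, 2024).
- The random-path argument in B.8 is a standard expansion argument for symmetric graphs; compare Babai and Szegedy (1992).

## Appendix B: Missing Proofs

### B.1 Proof of Lemma 1

Let $(p,S)$ be a Shapley-random context for $I$. Averaging over the presence of the other player of $I$ gives
$$\mathbf n\cdot\phi_I=\mathbb E f_{g_S}(p).\tag{3}$$
This is at most $h_{P_I}(\mathbf n)$, so $\phi\in\mathcal K$.

Let $(P,\mathbf n,c)$ be valid with $P_I\subseteq P$, and put $f=\max_{g\in P_I}f_g$. Build a game on $N'$ players whose table for $I$, in each context of size $k$, is a $g\in P_I$ maximizing $f_g((k+1)/N')$. The size of a random context is uniform, and $\mathbb E[p\mid S]=(|S|+1)/N'$. Validity and (3) give
$$c\ge\frac1{N'-1}\sum_{k=0}^{N'-2}f\Big(\frac{k+1}{N'}\Big).$$
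Letting $N'\to\infty$ gives $c\ge h_{P_I}(\mathbf n)$. Thus every point of $\mathcal K$ satisfies the axiom.

If all $f_g$ with $g\in P_I$ coincide, the inequalities for $\mathbf n$ and $-\mathbf n$ force equality on $\mathcal K$. Otherwise, since their endpoint values are integers in $[-B,B]$, some context $S$ has $f-f_{g_S}\ge1$ at an endpoint. Suppose that this endpoint is $0$; the other case is symmetric. Then $f(p)-f_{g_S}(p)\ge1-3Bp\ge1/2$ for $p\le1/(6B)$. At such $p$, this context has probability at least $p^{N-2}$. By (3), the slack is at least
$$\frac{(6B)^{1-N}}{2(N-1)}\ge(12B)^{-N}.\qquad\blacksquare$$

### B.2 Proof of Lemma 2

Consider only the events of $I=(i,j)$. The hypothesis forces $0\le y_a\le1$, and makes $y$ nonincreasing in the threshold $t$. It is inherited by the level sets $\mathbf 1[y>\theta]$, $0<\theta<1$, whose average is $y$. Efficiency is not used below, so we may assume that $y$ is $0/1$-valued.

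There are then integers $k_{i,\sigma}\in[-2W,2W]$ with $y_{(i,\sigma,t)}=\mathbf 1[t\le k_{i,\sigma}]$, and
$$2(\Gamma y)_i=(k_{i,+}-k_{i,-})/2.$$
The same holds for $j$.

Let $u_1z_1+u_2z_2\le c$ hold on $\mathcal Z$, and write $u_1=\sigma|u_1|$ and $u_2=\sigma'|u_2|$. The event $\{\sigma Z_i\ge k_{i,\sigma}\}$ has $y$-value $1$, and $\{-\sigma'Z_j\ge k_{j,-\sigma'}+1\}$ has $y$-value $0$. At the extreme thresholds these are $\top$ and $\bot$. A witness $z\in\mathcal Z$ for them has $\sigma z_1\ge k_{i,\sigma}$ and $\sigma'z_2\ge-k_{j,-\sigma'}$. Hence
$$|u_1|k_{i,\sigma}-|u_2|k_{j,-\sigma'}\le c.$$
Exchanging the players gives $|u_2|k_{j,\sigma'}-|u_1|k_{i,-\sigma}\le c$. The average of these two inequalities is $u\cdot2(\Gamma y)_I\le c$. So $2(\Gamma y)_I$ lies in every half-plane containing the finite set $\mathcal Z$. ∎

### B.3 Proof of Lemma 3

Put $f=\max_{g\in\hat P}f_g$. If $f$ is affine on $[0,1]$, the convex hull hypothesis gives
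$$\mathbf n\cdot x_I\le\tfrac12\big(f(0)+f(1)\big)=h_{\hat P}(\mathbf n).$$

Otherwise $f$ has a kink at some $p_*\in(0,1)$. The slopes are integers, so the slope increases there by at least $1$. Also, $p_*$ is rational with denominator at most $4B$. Thus $p_*\pm u\in[0,1]$ for $0\le u\le u_0:=1/(4NB)$. For every $g\in\hat P$, convexity gives
$$(f-f_g)(p_*-u)+(f-f_g)(p_*+u)\ge f(p_*-u)+f(p_*+u)-2f(p_*)\ge u.$$
The random contexts at $p_*-u$ and $p_*+u$ can be coupled to agree with probability at least $1-2Nu\ge1/2$. Since $f\ge f_g$ for $g\in\hat P$, integration over $u$ gives
$$\mathbb E\big[(f-f_{g_S})(p)\,\mathbf 1[g_S\in\hat P]\big]\ge\int_0^{u_0}u\Big(\tfrac12-\Pr_{p_*-u}[g_S\notin\hat P]\Big)du\ge\frac{u_0^2}4-\delta_*.$$
The remaining contexts contribute at least $-2B\delta_*$. By (3) and $u_0^2/4=4B\delta_*$,
$$h_{\hat P}(\mathbf n)-\mathbf n\cdot\phi_I\ge B\delta_*\ge2H\delta_*\ge\mathbf n\cdot(x-\phi)_I.\qquad\blacksquare$$

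### B.4 Proof of Lemma 4

Each ratio is positive with mean one, so Markov's inequality gives the probability bound. For good samples every ratio is at most $e^T$.

Consider a mean $\bar\xi$ of $k$ variables. We have $\omega\le1/2$, $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and $(\xi_\ell-\pi)^2\le\xi_\ell+\pi$. Therefore
$$\omega k|\bar\xi-\pi|\le T+\omega^2k\big(2\pi+|\bar\xi-\pi|\big),$$
which gives $|\bar\xi-\pi|\le4\omega\pi+2T/(\omega k)$. For a level-$s$ batch this is at most $\lambda(\pi+\delta_s)$. For the base samples it gives $|\bar G_i-\phi_i|\le12R\sqrt{T/m}$. ∎

### B.5 Proof of Theorem 5

**A conditioning bound.** *For every set $F$ of event pairs and every $y\in\mathcal A_0$, some $w\in\mathcal A_0$ satisfies*
$$w_e=y_e\quad(e\in F),\qquad \|w\|_1\le\kappa\max_{e\in F}|y_e|.\tag{4}$$

Let $\xi$ be this maximum, or $0$ if $F$ is empty. Let $\Sigma(y)=4\sum_i(\Gamma y)_i$, a form with coefficients in $\{0,\pm1\}$. Root each component of the graph $F\cup\{\{\bot,\top\}\}$, with $\bot$ as one root. Subtract from each coordinate of $y$ the value at its root, obtaining $y'$ with $\|y'\|_1\le M^2\xi$.

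If $\Sigma(y')=0$, take $w=y'$. Otherwise $\Sigma(y-y')\ne0$. Then some component $Q$ not containing $\bot$ has $\Sigma(\mathbf 1_Q)$ equal to a nonzero integer. Take $w=y'-\mathbf 1_Q\,\Sigma(y')/\Sigma(\mathbf 1_Q)$, which has $\|w\|_1\le2M^3\xi$. This proves (4).

**Mean and boundedness.** Write $d^{(s)}=Y^{(s)}-q$ and $\hat\rho_e=\hat\rho^{(0)}_e$. Least squares is an orthogonal projection of the weighted sampling errors, so (1) gives
$$\frac{\|\Gamma d^{(0)}\|^2}{\delta^2}+\sum_e\frac{(d^{(0)}_e)^2}{\zeta^2(\hat\rho_e+\delta)^2}\le\frac{\|\bar G-\phi\|^2}{\delta^2}+\sum_e\frac{(\hat q^{(0)}_e-q_e)^2}{\zeta^2(\hat\rho_e+\delta)^2}.\tag{5}$$
In particular, $|d^{(0)}_e|\le4(R\sqrt N+M)/\delta$ always holds, including for the pairs containing $\bot$. By (4), each later affine space is within distance $2\kappa$ of $q$, so $\|d^{(s)}\|\le\|d^{(s-1)}\|+2\kappa$. Since $1/\delta\le\sqrt m$, the stated bound on $\|Y-q\|$ follows.

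Conditional on all pilot batches, $d^{(\Lambda)}$ is a linear function of $\bar G-\phi$ and the main-batch errors. These have conditional mean zero, so $\mathbb EY=q$.

**Good samples.** By Lemma 4, both $|\hat\rho_e^{(s)}-\rho_e|$ and $|\hat q_e^{(s)}-q_e|$ are at most $2\lambda(\rho_e+\delta_s)$. Since $\lambda\le1/8$,
$$e\in O_s,\ s\ge1\ \Longrightarrow\ \rho_e\le4\delta_s,\qquad e\in O_s\setminus O_{s+1}\ \Longrightarrow\ \rho_e\ge\delta_s/2.\tag{6}$$
Also, $(\hat\rho_e+\delta)/(\rho_e+\delta)\in[3/4,5/4]$. The last sum in (5) is therefore at most $M^2(4\lambda/\zeta)^2\le\zeta^2$. This proves claim 1, and gives
$$|d_e^{(0)}|\le2\zeta(\rho_e+\delta).\tag{7}$$

Let $s\ge1$. By (6), the main-batch errors on $O_s$ are at most $10\lambda\delta_s\le\zeta\delta_s/\kappa$. On $\mathcal A_0$, every form in $O_s$ is spanned by those in $F_s$. Applying (4) to $d^{(s)}$ and $F_s$ yields
$$|d_e^{(s)}|\le\zeta\delta_s\qquad(e\in O_s).\tag{8}$$
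By (6)–(8), $|\hat q_e^{(s)}-Y_e^{(s-1)}|\le13\zeta\delta_s$ on $F_s$. The projection takes the shortest feasible step, so (4) gives $\|Y^{(s)}-Y^{(s-1)}\|\le r_s$. Summing over later levels proves claim 2.

If $e\in O_s\setminus O_{s+1}$ with $s<\Lambda$, then (6)–(8) give
$$|d_e^{(\Lambda)}|\le6\zeta\rho_e+2r_s\le58\kappa\zeta\rho_e\le\rho_e.$$
If $e\in O_\Lambda$, then $\rho_e\le2\cdot4^{-N}$. Every subset in a matched draw has probability at least $1/(N2^{N-1})\ge4^{1-N}$, so $\rho_e=0$. All main estimates on $O_\Lambda$ are therefore exact, and $d_e^{(\Lambda)}=0$. In both cases,
$$Y_a-Y_b\le(\pi_{ab}-\pi_{ba})+\rho_e=2\pi_{ab}.\qquad\blacksquare$$

### B.6 Proof of Lemma 6

We have $\mathbb Ez=y$, $\|z-y\|_\infty\le\eta$, $z_\bot=0$ and $z_\top=1$. The output is a convex combination of such vectors with zero excess, so it lies in $\mathcal A$.

Put $\mu=\mathbb E\chi_+=\mathbb E\chi_-$. If $\mu=0$, the first draw is returned. Otherwise, a given pair $(z^+,z^-)$ with positive and negative excesses $\chi^+,\chi^-$ is selected, in either order, with probability
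$$\Pr[z^+]\Pr[z^-]\,\frac{|\chi^+|+|\chi^-|}{\mu}.$$
Multiplying by the output and summing gives $\mathbb E[z\mathbf 1[\chi\ne0]]$. This proves claim 1.

Since $\chi$ is an integer, $\Pr[\chi\ne0]\le2\mu$. Each later draw is accepted with probability $\mu/M$, so the expected number of draws is at most $1+2M\le3M$. Whether a draw is made depends only on earlier draws. Hence, if one draw has some property with probability $u$, some draw of the run has it with probability at most $3Mu$.

One draw is unsafe with probability at most $2Mr/\eta$, and a safe draw gives the same $z$ and $\chi$ for $y'$. This proves claim 2. Finally, $z_a-z_b$ is an unbiased rounding of $y_a-y_b$ to an adjacent multiple of $\eta$. Thus $\Pr[z_a>z_b]\le(y_a-y_b)_+/\eta$, which proves claim 3. ∎

### B.7 Proof of Theorem 7

**The main branch is fair.** The vector $\Gamma\hat y$ is efficient, and $h_{\hat P_I}\le h_{P_I}$. So Step 3 ensures $U\in\mathcal K$ for all samples. In particular, $\|U\|_\infty\le W$.

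**For good samples, $U=X^*$.** Theorem 5(2) and Lemma 6(2) give $\hat y=\mathsf{Round}(Y)$. The operator norm of $\Gamma$ is at most $M$, and rounding changes $\Gamma Y$ by at most $M\eta$. By Theorem 5,
$$\|X^*-\phi\|\le\|\bar G-\phi\|+\zeta\delta+Mr_0+M\eta\le\|\bar G-\phi\|+\frac{\varepsilon}{2\sqrt m}\le2\delta\le\delta_*.\tag{9}$$
By Theorem 5(3) and Lemma 6(3), every witness sought in Step 2 exists. It is found, either by sampling or by the full evaluation, so Lemma 2 applies.

By Lemma 4, a table missing from its coverage batch has probability at most $\delta$. The missing tables therefore have total probability at most $(W+1)^4\delta\le\delta_*$. Lemma 3 now shows that the test in Step 3 passes.

**Cost of the main branch.** Level $s$ costs $O(M^2k_s)=\mathrm{poly}\cdot2^s/\delta$. By Lemma 6(2), level $s+1$ is reached with probability at most $6M^2r_s/\eta=\mathrm{poly}\cdot2^{-s}$. There are $O(N)$ levels, so Step 1 has expected cost $\mathrm{poly}/\delta$. The same bound covers the coverage batches.

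Given good samples, a witness for $(a,b)$ is sought with probability at most $6M\pi_{ab}/\eta$. The search then takes at most $1/\pi_{ab}$ draws in expectation. All searches together cost $\mathrm{poly}/\eta$. Bad samples add at most $Je^{-T}\cdot\mathrm{poly}\cdot2^N$. The total is $\mathrm{poly}\cdot\sqrt m$, and the arithmetic is polynomial per draw and per level.

**Cost of the correction branch.** Once $v$ is known, all the means $\pi$ can be computed in time $\mathrm{poly}\cdot2^N$. The same holds for $\Pi$: by B.1, the affine hull of $\mathcal K$ is given by efficiency and the constraints whose functions $f_g$ all coincide.

To sample the reweighted law, choose one of the $J$ ratios uniformly. Draw each sample in its batch by rejection, with acceptance probability $(1\pm\omega(\xi-\pi))/2$, and draw the other batches as usual. The branch uses $2^N$ evaluations, an expected $O(m)$ simulated base samples, and $\mathrm{poly}\cdot4^N\sqrt m$ further expected time. It is taken with probability $4^{-N}$. This proves claim 4.

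**Unbiasedness.** Theorem 5 and Lemma 6 give $\mathbb EX^*=\phi$. Since $L>0$, the mean of $(X^*-U)/L$ under the reweighted law is $b:=\phi-\mathbb EU$. Since $\mathbb EU\in\mathcal K$, we have $\Pi b=b$. Hence
$$\mathbb EX=(1-\gamma)(\phi-b)+\gamma\phi+(1-\gamma)b=\phi.$$

**The correction branch is fair.** The correction term in (2) vanishes for good samples. For bad samples $1/L<Je^{-T}$, so its norm is at most $4^NJe^{-T}\cdot\mathrm{poly}\cdot\sqrt m$. For large enough $C$, this is below both $(12B)^{-N}/(2H)$ and $\varepsilon/(2\sqrt m)$. The term preserves all equalities of $\mathcal K$, and by Lemma 1 it is too small to violate any other constraint. This proves claim 1.

**Accuracy.** By (9) and the last paragraph, both branches satisfy
$$\|X-\phi\|\le\|\bar G-\phi\|+\frac{\varepsilon}{2\sqrt m}+2W\sqrt N\,\mathbf 1[\text{the original samples are bad}].$$
The last term has $L^2$ norm at most $2W\sqrt{NJe^{-T}}\le\varepsilon/(2\sqrt m)$. Minkowski's inequality proves claim 3. ∎

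### B.8 Proof of Theorem 8

The notation of this proof is independent of Sections 3 and 4. Let $n$ be the largest multiple of $4$ with $5n^3\le N$. Put $B=n^6$, $L=4n$, $E=\binom n2$ and $W=12B$.

**Random flows.** Let $A$ be a set of $n$ *address players*, and let $\Omega=\{a\subseteq A:n/4\le|a|\le3n/4\}$. Join two addresses if they differ by a transposition. The components of this graph are the *slices* of fixed size. Each slice has $\nu\ge\binom n{n/4}\ge2^{n/2}$ vertices.

A *flow* on a slice is an antisymmetric integer function $G(a,b)$ on its edges such that
$$\sum_bG(a,b)=-B$$
at every vertex $a$ except one, the *sink*. The flow determines its sink. Let $\mathcal F_j$ be the set of flows with $\|G\|_\infty\le jB\nu$.

Routing along a spanning tree shows that $\mathcal F_1\ne\emptyset$. Counting edge values gives $|\mathcal F_{4^n}|\le2^{O(n^32^n)}<2^{4^n-1}$. Hence some $j<4^n$ satisfies
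$$|\mathcal F_{j+1}|\le2|\mathcal F_j|.\tag{10}$$
On each slice, independently draw $G$ uniformly from such an $\mathcal F_j$. All flows in $\mathcal F_{j+1}$ have absolute values below $2^L$.

**The game.** Write $G=\sum_{t<L}2^tG_t$, where $G_t$ is the $t$-th bit of $|G|$ multiplied by the sign of $G$. Each $G_t$ is antisymmetric. Introduce one *data player* for each of the following functions of the address, all set to zero outside $\Omega$.

- The zero function.
- For each $t<L$ and each transposition $\tau$ of $A$, the *digit* $a\mapsto G_t(a,\tau a)$, taken to be zero when $\tau a=a$.
- For each $t<L$, the $E$ partial sums of these digits in a fixed order. Call the last one $d_t$.
- The *carries* $c_0=B\mathbf 1_\Omega$ and $c_{t+1}=\lfloor(c_t+d_t)/2\rfloor$ for $t<L$.
- For each $t<L$, the function $e_t=c_t+d_t$ and a copy $c'_{t+1}$ of $c_{t+1}$.

This uses at most $5n^3$ players. Add null players to reach $N$. With $f_i$ the function of data player $i$, set
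$$v(S)=6B+\sum_{\text{data players }i\in S}f_i(S\cap A).$$
Induction gives $|c_t|\le B2^{-t}+E+1$. Hence $\sum_i|f_i|\le5B+O(n^5)\le6B$, and $v$ takes values in $\{0,\dots,W\}$.

For a data player, $\partial_iv(S)=f_i(S\cap A)$. For Shapley-random $S$, the size of $S\cap A$ is uniform on $\{0,\dots,n\}$. Therefore
$$\phi_{c_0}\ge B/2=W/24.\tag{11}$$

At each address in $\Omega$ that is not a sink, induction from the flow equation gives $c_t=-\sum_{r=t}^{L-1}2^{r-t}d_r$. Thus, away from the sinks,
$$e_t=c_{t+1}+c'_{t+1}\quad(t<L),\qquad c_L=0.\tag{12}$$

**An accurate estimator must find a sink.** There are finitely many games, so almost every seed of the estimator satisfies both axioms on all of them. Fix such a seed. Suppose that the run on $v$ never queries a coalition whose address is a sink, and let $x$ be its output.

By Cancellation, the zero function and all digits have score zero. By Sum, all partial sums have score zero, $x_{e_t}=x_{c_t}$, and $x_{c'_{t+1}}=x_{c_{t+1}}$.

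Let $v'$ be obtained by setting every $f_i$ to zero at the sinks. The run on $v'$ is identical, and in $v'$ the identities (12) hold everywhere. The axioms for $v'$ give $x_{e_t}=x_{c_{t+1}}+x_{c'_{t+1}}$ and $x_{c_L}=0$. So $x_{c_0}=2^Lx_{c_L}=0$, and by (11) the error is at least $W/24$.

**Sinks are hard to find.** Let $Q=\lfloor2^{n/5}\rfloor$. Fix the seed, one slice, and the flows on the other slices. For $r\le Q$, delete from this slice the addresses of the first $r$ queries, and let $C_r$ be the largest remaining component.

Take a uniformly random shortest path between two independent uniform vertices of the full slice. It has at most $n$ vertices, and by symmetry it contains any given vertex with probability at most $n/\nu$. So its endpoints lie in a common remaining component with probability at least $1-Qn/\nu$. That probability is at most $|C_r|/\nu$. Hence
$$|C_r|\ge\nu-Qn>\nu/2.$$

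If the sink $s$ is queried within $Q$ steps, there is a first $r\in\{1,\dots,Q\}$ with $s\notin C_r$. Let $\mathcal B_r\subseteq\mathcal F_j$ be the set of flows whose first such index is $r$.

Given $G\in\mathcal B_r$ and $s'\in C_{r-1}$, add $B\nu$ units of flow from $s'$ to $s$ along a simple path in $C_{r-1}$, chosen by a fixed rule. The result $G'$ lies in $\mathcal F_{j+1}$ and has sink $s'$. The answer to a query depends only on the flow on the edges at its address, so the first $r-1$ answers are unchanged.

Thus $G'$ determines $s'$, the first $r$ queries, and both $C_{r-1}$ and $C_r$. There are at most $Qn$ choices for $s\notin C_r$, and each determines $G$. By (10),
$$|\mathcal B_r|\cdot\frac\nu2\le Qn\,|\mathcal F_{j+1}|\le2Qn\,|\mathcal F_j|.$$
Summing over $r\le Q$ and over the at most $n$ slices, the probability of querying any sink within $Q$ steps is at most
$$4Q^2n^22^{-n/2}=o(1).$$

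The accuracy guarantee requires a sink to be queried with probability at least $2/3$. So, for large $n$, the estimator makes more than $Q$ queries with probability at least $1/2$ over the game and the seed. On some game its expected number of queries is therefore at least $Q/2=2^{\Omega(N^{1/3})}$. ∎
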